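# Exact Thresholds for Blind Deconvolution in Random Mask Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image with $L$ pixels is modulated by $K$ random binary masks, blurred by an unknown bandpass kernel, and sampled by $N$ sensors. The known guarantees for recovering both signals by nuclear norm minimization are sufficient conditions in terms of the coherence $\mu$ of the blur. We ask which property of the blur actually decides success. We answer this whenever the subsampling is substantial, for instance when $N\le L^{0.99}$.

We first show that identifiability begins at $L/N$ masks. We then show that nuclear norm minimization has a sharp phase transition at
$$K_*(h)=L\Big(1-\min_{\lambda}\|(I-hh^*)D_\lambda\|_*^2\Big),$$
where $h$ is the normalized spectrum of the blur and $\lambda$ ranges over probability vectors. The threshold is the same for every image. It lies between $\mu$ and $2\mu$, and blurs of equal coherence can lie at opposite ends of this range.

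**Key words.** blind deconvolution, coded masks, nuclear norm minimization, phase transition

## 1. Introduction

Lifting turns blind deconvolution into the recovery of a rank-one matrix from linear measurements [2]. For Gaussian measurements, the number needed by nuclear norm minimization is known precisely [3]. Measurements made by an imaging device are far more structured, and the guarantees available for them usually carry unspecified constants and logarithmic factors.

### 1.1. Contributions

We study the imaging system of Bahmani and Romberg [4], in which masked and blurred copies of an image are recorded by a small sensor array. They prove that order $\mu\log^2L\,\log(Le/\mu)\log\log(N+1)$ masks suffice. The coherence $\mu$ records only the largest Fourier coefficient of the blur. Does the rest of the spectrum matter, does the image matter, and at what number of masks does recovery begin?

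Our main result, Theorem 2, shows that the convex program succeeds with $(1+\varepsilon)K_*(h)$ masks and fails with $(1-\varepsilon)K_*(h)$ masks. The rest of the spectrum matters, and the image does not. Theorem 1 provides the benchmark: $(1+\varepsilon)L/N$ masks already determine the solution. The convex relaxation costs a factor of at least $2-1/N$ over this benchmark, with equality only for a flat spectrum.

The proofs use the golfing scheme [9] in a new form. We spend a single mask per step and then average over all orders in which masks can be chosen. Every mask then serves at every step, so no constant is lost to sample splitting. The error terms can still be estimated as though each step had fresh masks. The same construction gives a dual certificate above the threshold and a descent direction below it.

### 1.2. Related work

Tang and Recht [18] treat the model without subsampling. In that setting, Li and Xia [11] cover noise and more general masks, with the same order of masks as [4]. For a known blur, order $(L/N)\log L$ masks suffice in the most favorable case [5]. For the related coded diffraction problem, Huang and Li [10] determine the optimal order of the number of masks. None of these results locates a transition.

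The reduction to a linear system in Theorem 1 is a standard device in self-calibration; see Ling and Strohmer [13]. Li, Lee and Bresler [12] prove optimal identifiability results for generic sensing matrices.

Gaussian phase transitions extend to many unstructured ensembles [1, 15]. There the threshold for matrix recovery does not depend on the singular vectors, whereas ours does. For $\ell_1$ minimization, Bayati, Lelarge and Montanari [6] derive sharp thresholds from an iteration with a tractable variance recursion. Chen et al. [8] do so for structured matrices, obtaining both a certificate and a descent direction. We follow this general plan, but must control an operator norm rather than coordinate statistics. Our decoupling step is Hoeffding's averaging argument, in the block form of [16, Lemma 2.3].

### 1.3. Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $n$-th row of $X$ is $X_{n\cdot}$, and $\|X\|_{\infty,2}$ is the largest row norm. We write $D_v$ for the diagonal matrix with diagonal $v$, $\operatorname{diag}(X)$ for the diagonal part of $X$, and $\odot$ for the entrywise product. A uniform average is denoted by $\operatorname{Av}$, and $\mathbb E_p\xi=(\mathbb E|\xi|^p)^{1/p}$. Constants $C,c$ are absolute, while $C'$ may depend on the parameters $\varepsilon,\beta$ below.

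## 2. Problem setup

The image is a unit vector $x\in\mathbb C^L$. The blur is supported on $N$ consecutive frequencies, where its Fourier coefficients form a unit vector $h\in\mathbb C^N$ (denoted $\widehat h$ in [4]). Its coherence is $\mu=L\|h\|_\infty^2$. Both vectors are fixed and otherwise arbitrary. The masks $\phi_1,\dots,\phi_K$ are the columns of an $L\times K$ matrix $\Phi$ of independent uniform signs, and $K\le L$.

By [4, Section 3.2], an invertible transformation of the sensor readings gives
$$M=\mathcal A(hx^{\mathsf T}),\qquad \mathcal A(X):=(\Omega\odot X)\Phi ,$$
where $\Omega$ consists of $N$ rows of the unnormalized DFT matrix. We use only that $|\Omega_{nl}|=1$ and $\Omega\Omega^*=LI$, so two-dimensional images are covered as well. The convex program is
$$\min_{X\in\mathbb C^{N\times L}}\|X\|_*\quad\text{subject to}\quad\mathcal A(X)=M.\tag{1}$$

Throughout, we fix $0<\varepsilon\le1/2$ and $\beta\ge1$, and assume
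$$L\ge C_0,\qquad L/N\ge\exp\big(C_0(\log\log L)^2\big)\tag{2}$$
for a sufficiently large $C_0=C_0(\varepsilon,\beta)$. For any fixed $a<1$, this holds when $N\le L^a$ and $L$ is large.

## 3. Main results

### 3.1. Identifiability with few masks

If $K<L/N$, the map $z\mapsto\mathcal A(hz^{\mathsf T})$ has a nontrivial null space, so the image is not determined even when the blur is known. Not knowing the blur costs nothing to first order.

**Theorem 1.** *Assume (2). If $h$ has no zero entry and $K\ge(1+\varepsilon)L/N$, then with probability at least $1-L^{-\beta}$ the only rank-one solution of $\mathcal A(X)=M$ is $hx^{\mathsf T}$. It can be found by solving a linear system.*

### 3.2. The phase transition of nuclear norm minimization

Put $\Pi=I-hh^*$ and define
$$\gamma(h):=\min\Big\{\|\Pi D_\lambda\|_*:\ \lambda\ge0,\ \sum_n\lambda_n=1\Big\},\qquad K_*(h):=L\big(1-\gamma(h)^2\big).\tag{3}$$
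This is a convex minimization in $N$ variables.

**Theorem 2.** *Assume (2). For every $h$ and $x$, each of the following holds with probability at least $1-L^{-\beta}$.*

1. *If $K\ge(1+\varepsilon)K_*(h)$, then $hx^{\mathsf T}$ is the unique minimizer of (1).*
2. *If $K\le(1-\varepsilon)K_*(h)$, then $hx^{\mathsf T}$ is not a minimizer of (1).*

The next proposition compares the threshold with the coherence.

**Proposition 1.**

1. *For every $h$,*
$$\max\Big\{\mu,\ \Big(2-\frac1N\Big)\frac LN\Big\}\le K_*(h)\le\min\Big\{\mu+L\|h\|_4^4,\ 2\mu-\frac{\mu^2}L\Big\}.$$
2. *$K_*(h)=(2-1/N)L/N$ if and only if all $|h_n|$ are equal.*
3. *Suppose $\mu<L$, and let $h'$ be obtained by deleting a largest entry of $h$ and renormalizing. Then $K_*(h)=\mu$ if and only if $K_*(h')\le\mu$.*

**Remark 1.** Scaling the rows of $M$ by fixed nonzero weights only changes $h$. Hence no such preconditioning brings the threshold of (1) below $(2-1/N)L/N$.

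**Remark 2.** Some lower bound on $L/N$ is necessary. Let $x=e_1$ and $K\le0.9\log_2L$. With probability tending to one, some row $l\ne1$ of $\Phi$ equals the first row. Then $ge_l^{\mathsf T}$, with $g_n=h_n\Omega_{n1}/\Omega_{nl}$, has the same measurements and nuclear norm as $he_1^{\mathsf T}$. For a flat spectrum, both theorems are therefore false when $L/N\le\frac14\log_2L$.

## 4. Examples

Proposition 1 evaluates the threshold in several cases without simulation.

Let $n\ge2$. A blur with exactly $n$ nonzero coefficients, all of equal modulus, has $\mu=L/n$ and $K_*=(2-1/n)\mu$. Now give one coefficient energy $1/n$ and spread the remaining energy equally over $2n$ others. The coherence is again $L/n$, but part 3 gives $K_*=\mu$. The first blur needs almost twice as many masks as the second.

Next, take independent complex Gaussian coefficients, similar to the blur in the first experiment of [4]. As $N\to\infty$, we have $\mu\sim(L/N)\log N$ and $L\|h\|_4^4\sim2L/N$ in probability. Thus $K_*\sim(L/N)\log N$.

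## 5. Conclusions

Under substantial subsampling, the number of masks needed by the lifted convex program is an explicit functional of the magnitude spectrum of the blur. The coherence determines it only up to a factor of two. Our results concern noiseless data and a fixed pair $(h,x)$. We have not determined the threshold when (2) fails. In particular, a gap remains between (2) and the logarithmic obstruction of Remark 2.

## Appendix A. Properties of the threshold

Multiplying rows by phases preserves $\operatorname{null}(\mathcal A)$, the nuclear norm and $\gamma$. From now on we therefore assume $h\ge0$. Put $\kappa_*=1-\gamma^2$.

Call a real $N\times N$ matrix $U$ *admissible* if $\|U\|\le1$ and $h^{\mathsf T}U=0$. The norm $\|\Pi D_\lambda\|_*$ is the maximum of $\sum_n\lambda_nU_{nn}$ over admissible $U$. The minimax theorem gives
$$\gamma=\max_{U\text{ admissible}}\ \min_nU_{nn}.\tag{4}$$

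**Lemma 1.** *Let $\lambda$ and $U$ be optimal in (3) and (4). Put $S_*=\gamma U-I$ and $\nu=\sum_n\lambda_nh_n^2$. Then*

- *(a) $\|(S_*)_{n\cdot}\|_2^2+\gamma^2h_n^2\le\kappa_*$ for all $n$;*
- *(b) $(S_*)_{nn}=-\kappa_*$ whenever $\lambda_n>0$;*
- *(c) $\|\Pi D_\lambda S_*\|_*\le\gamma\nu$ and $\kappa_*\le2\nu$.*

*Proof.* We have $U_{nn}\ge\gamma$ and $\sum_n\lambda_nU_{nn}\le\gamma$. So $U_{nn}=\gamma$ on the support of $\lambda$, which is (b). Since $UU^{\mathsf T}\preceq\Pi$,
$$\|(S_*)_{n\cdot}\|_2^2\le\gamma^2(1-h_n^2)-2\gamma^2+1,$$
which is (a).

Take a compact singular value decomposition $\Pi D_\lambda=\sum_i\sigma_iu_iv_i^{\mathsf T}$. The equality $\sum_i\sigma_iu_i^{\mathsf T}Uv_i=\gamma=\sum_i\sigma_i$ forces $u_i^{\mathsf T}U=v_i^{\mathsf T}$. Hence
$$\Pi D_\lambda=QU,\qquad Q:=(\Pi D_\lambda^2\Pi)^{1/2}.\tag{5}$$
Since $Q^2\succeq(\Pi D_\lambda\Pi)^2$ and the square root is operator monotone, $Q\succeq\Pi D_\lambda\Pi$. Using $U=\Pi U$, we get
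$$\Pi D_\lambda S_*=-(Q-\gamma\Pi D_\lambda\Pi)U.$$
The matrix in parentheses is positive semidefinite, with trace $\gamma-\gamma(1-\nu)=\gamma\nu$. Finally, $\gamma\ge\operatorname{tr}(\Pi D_\lambda)=1-\nu$, so $\kappa_*\le2(1-\gamma)\le2\nu$. ∎

*Proof of Proposition 1.* The lower bounds follow by taking $\lambda$ to be a coordinate vector or the uniform vector in (3). Taking $U=\Pi$ in (4) gives $K_*\le2\mu-\mu^2/L$.

For the other upper bound, put $b=h/\|h\|_\infty$. By Lemma 1(b) and (c),
$$\gamma\nu\ge-\operatorname{tr}(\Pi D_\lambda S_*D_b)=\kappa_*\sum_n\lambda_nb_n+\sum_n\lambda_nh_n(S_*)_{n\cdot}(b\odot h).$$
Lemma 1(a) and the Cauchy–Schwarz inequality then give
$$\kappa_*\sum_n\lambda_nb_n\le\sum_n\lambda_nh_n\big(\gamma h_n-(S_*)_{n\cdot}(b\odot h)\big)\le\sqrt{\kappa_*(1+\|b\odot h\|_2^2)}\ \sum_n\lambda_nh_n.$$
The last sum is positive because $\nu>0$. Therefore $\kappa_*\le\|h\|_\infty^2+\|h\|_4^4$.

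For a flat spectrum the bounds in part 1 coincide. Conversely, if $\gamma=1-1/N$, the uniform $\lambda$ is optimal and (5) gives $U=\Pi$. Then $1-h_n^2=\gamma$ for all $n$. This proves part 2.

For part 3, write $h=(h_1,th')$ with $h_1=\|h\|_\infty$ and $t=\sqrt{1-h_1^2}$, and put $u=\Pi e_1/t=(t,-h_1h')$. We must show that $\gamma(h)\ge t$ if and only if $\gamma(h')\ge t$.

If $U'$ is admissible for $h'$ with diagonal entries at least $t$, then $ue_1^{\mathsf T}+(0\oplus U')$ has the same properties for $h$. Conversely, let $U$ have these properties for $h$. Then $u^{\mathsf T}Ue_1=U_{11}/t\ge1$, so $Ue_1=u$. The other columns of $U$ are orthogonal to $u$ and $h$, hence to $(0,h')$. Thus the lower right block of $U$ is admissible for $h'$. ∎

## Appendix B. Proofs of the theorems

### B.1. Tools from probability theory

Let $p\ge\log L$, and let all matrices have at most $L$ rows and columns. For fixed $A_i$ and independent signs $\epsilon_i$, the noncommutative Khintchine inequality (see [14]) gives
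$$\mathbb E_p\Big\|\sum_i\epsilon_iA_i\Big\|\le C\sqrt p\,\max\Big\{\Big\|\sum_iA_iA_i^*\Big\|,\Big\|\sum_iA_i^*A_i\Big\|\Big\}^{1/2}.\tag{6}$$
By symmetrization and Minkowski's inequality, independent centered random matrices $Z_i$ satisfy
$$\mathbb E_p\Big\|\sum_iZ_i\Big\|\le C\sqrt p\,\Big(\sum_i(\mathbb E_p\|Z_i\|)^2\Big)^{1/2}.\tag{7}$$
Splitting the indices randomly into two classes and applying (7) twice gives
$$\mathbb E_p\Big\|\sum_{l\ne m}\epsilon_l\epsilon_mA_{lm}\Big\|\le Cp\,\Big(\sum_{l\ne m}\|A_{lm}\|^2\Big)^{1/2}.\tag{8}$$
A maximum of at most $L^2$ variables costs a factor $e^2$ in $\mathbb E_p$. By Markov's inequality, $|\xi|\le e\,\mathbb E_p\xi$ with probability at least $1-e^{-p}$.

Finally, if $K\le(1-\varepsilon)L$, then [17, Theorem 1.1] implies
$$\mathbb P\big\{\sigma_{\min}(\Phi)<c\varepsilon\sqrt L\big\}\le2e^{-c\varepsilon L}.\tag{9}$$

### B.2. Proofs of Theorems 1 and 2

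We describe the construction and state two lemmas, whose proofs follow those of the theorems. Set
$$\kappa=\frac KL,\quad\zeta=\sqrt{\frac NL},\quad\delta=\log^{-10}L,\quad J=\Big\lceil1+\frac{160}\varepsilon\log\log L\Big\rceil,\quad p_0=(\beta+5)\log L.$$
For any given absolute constant $C$, taking $C_0$ large in (2) ensures
$$J\le\log L,\qquad(1-\varepsilon/4)^{J-1}\le\delta^4,\qquad p_0^{CJ}\zeta\le\delta^4.\tag{10}$$

Let $\Omega_k=\overline\Omega D_{\phi_k}$, so that $\Omega_k\Omega_k^*=LI$. The $k$-th column $a_k(X)$ of $\mathcal A(X)$ has entries $(X\Omega_k^*)_{nn}$. Define
$$\mathcal R_kX=D_{a_k(X)}\Omega_k-X,\qquad\text{that is,}\qquad(\mathcal R_kX)_{nl}=\sum_{m\ne l}\phi_{kl}\phi_{km}\overline\Omega_{nl}\Omega_{nm}X_{nm}.\tag{11}$$
The operators $\mathcal R_k$ are independent and centered, and $X+\mathcal R_kX\in\operatorname{range}(\mathcal A^*)$ for every $X$.

Given deterministic $S\in\mathbb R^{N\times N}$ and $X_0\in\mathbb C^{N\times L}$, define for $1\le d\le J$
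$$\Xi_d=\operatorname*{Av}_{k_1,\dots,k_d\text{ distinct}}\mathcal R_{k_d}S\,\mathcal R_{k_{d-1}}\cdots S\,\mathcal R_{k_1}X_0,\qquad X_d=S\Xi_d,\qquad\Xi=\sum_{d=1}^J\Xi_d.$$
Each $X_{d-1}+\Xi_d$ is an average of matrices of the form $X+\mathcal R_kX$. Summing over $d$ gives
$$X_0+(I+S)\Xi-S\Xi_J\in\operatorname{range}(\mathcal A^*).\tag{12}$$

**Lemma 2 (averaged golfing).** *Let $L/(4N)\le K\le L$ and $\rho>0$. Suppose that for all $n$,*
$$\|(X_0)_{n\cdot}\|_2^2\le\kappa,\qquad\|S_{n\cdot}\|_2^2\le(1-\varepsilon/4)\kappa,\qquad\|(X_0)_{n\cdot}\|_2^2+\rho^2\|S_{n\cdot}\|_2^2\le\rho^2\kappa.$$
*Then, with probability at least $1-L^{-\beta-2}$:*

- *(a) $\|\Xi\|\le\rho+\delta$ and $\|\Xi_J\|\le\delta$;*
- *(b) $\|\Xi\bar x\|_\infty$ and $\|\Xi_J\bar x\|_\infty$ are at most $\delta/\sqrt N$, and consequently $\|S\Xi\bar x\|_\infty$ and $\|S\Xi_J\bar x\|_\infty$ are at most $\delta\sqrt\kappa$;*
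- *(c) $|a_k(X_0+S\Xi)_n|\le\delta\sqrt\kappa$ for all $k$ and all $n$ with $S_{nn}=-\kappa$.*

Let $T=\{hv^{\mathsf T}+ux^{\mathsf T}\}$ be the tangent space at $hx^{\mathsf T}$, so that $\mathcal P_{T^\perp}Y=\Pi Y(I-\bar xx^{\mathsf T})$. The second lemma makes an approximate certificate exact.

**Lemma 3 (repair).** *Let $K_0\ge\mu$ and $K\ge(1+\varepsilon/8)K_0$, and define*
$$\|Y\|_T:=\|Y^{\mathsf T}h\|_2+\sqrt{L/K_0}\,\|Y\bar x\|_\infty,$$
*so that $\|\mathcal P_TY\|_T=\|Y\|_T$. Fix the first $K_0$ masks, a matrix $R\in T$, and a linear map $W:\mathbb C^L\to\mathbb C^{N\times L}$. Suppose that $hz^{\mathsf T}+W(z)\in\operatorname{range}(\mathcal A^*)$ for all $z$, and that for all $l$,*
$$\|W(e_l)\|\le\log L,\qquad\|W(e_l)\|_T\le\delta\log L.$$
*Then, with probability at least $1-L^{-\beta-1}$ over the remaining masks, $\operatorname{null}(\mathcal A)\cap T=\{0\}$ and there is $Y\in\operatorname{range}(\mathcal A^*)$ with*
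$$\mathcal P_TY=R,\qquad\|\mathcal P_{T^\perp}Y\|\le\|R\|_T\log^4L.$$

*Proof of Theorem 2, part 1.* Run the construction on the first $K_0=\lceil(1+\varepsilon/2)K_*\rceil$ masks, with $S=S_*$ and $X_0=\gamma hz^{\mathsf T}$. Since $(1+\varepsilon)K_*\le L$, we have $\gamma^2\ge\varepsilon/2$. Define the linear map
$$W(z)=U\Xi-\gamma^{-1}S\Xi_J=\gamma^{-1}(\Xi+S\Xi-S\Xi_J).$$
By (12), $hz^{\mathsf T}+W(z)\in\operatorname{range}(\mathcal A^*)$.

For unit $z$, Lemma 1(a) gives the hypotheses of Lemma 2 with $\rho^2=K_*/K_0\le1-\varepsilon/4$. Apply that lemma for $z=x,e_1,\dots,e_L$. Using $\|S\|\le2$, $h^{\mathsf T}U=0$ and $K_0\ge L/N$, we obtain for these vectors
$$\|W(z)\|\le\rho+3\delta/\gamma,\qquad\|W(z)\|_T\le5\delta/\gamma.$$

Lemma 3 now applies with $R=\mathcal P_TW(x)$ and provides a matrix $Y$. The matrix $Y_*=hx^{\mathsf T}+W(x)-Y$ lies in $\operatorname{range}(\mathcal A^*)$ and satisfies
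$$\mathcal P_TY_*=hx^{\mathsf T},\qquad\|\mathcal P_{T^\perp}Y_*\|\le\rho+C'\delta\log^4L<1.$$
Together with $\operatorname{null}(\mathcal A)\cap T=\{0\}$, these are the standard sufficient conditions for $hx^{\mathsf T}$ to be the unique minimizer [7, Lemma 3.1]. The failure probability is at most $(L+1)L^{-\beta-2}+L^{-\beta-1}\le L^{-\beta}$. ∎

*Proof of Theorem 2, part 2.* Removing masks enlarges the feasible set, so we may take $K=\lfloor(1-\varepsilon)K_*\rfloor$. Then $\tau:=K/K_*$ lies in $[1/4,1-\varepsilon]$. Choose
$$S=\tau S_*,\qquad X_0=\theta hx^{\mathsf T},\qquad\theta=\sqrt{\tau^2\gamma^2+\tau(1-\tau)}.$$
Lemma 1(a) and $h_n^2\le\kappa_*$ give $\|S_{n\cdot}\|_2^2\le\tau\kappa$ and
$$\|(X_0)_{n\cdot}\|_2^2+\|S_{n\cdot}\|_2^2\le\tau^2\kappa_*+\tau(1-\tau)\kappa_*=\kappa.$$
Thus Lemma 2 applies with $\rho=1$. By Lemma 1(b), $S_{nn}=-\kappa$ whenever $\lambda_n>0$.

Let $E$ be the solution of $\mathcal A(E)=\mathcal A(X_0+S\Xi)$ whose rows have least norm. By Lemma 2(c) and (9), with the required probability,
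$$\|E_{n\cdot}\|_2\le\frac{\sqrt K\,\delta\sqrt\kappa}{c\varepsilon\sqrt L}\le C'\delta\kappa\qquad\text{whenever }\lambda_n>0.$$
Hence $\|D_\lambda E\|_*\le\sum_n\lambda_n\|E_{n\cdot}\|_2\le C'\delta\kappa$.

Since $\mathcal A$ acts row by row, $Z=D_\lambda(E-X_0-S\Xi)$ lies in $\operatorname{null}(\mathcal A)$. The directional derivative of the nuclear norm at $hx^{\mathsf T}$ along $Z$ is $\Re(h^{\mathsf T}Z\bar x)+\|\mathcal P_{T^\perp}Z\|_*$; see [19]. By Lemmas 1(c) and 2, it is at most
$$-\theta\nu+\|h\|_\infty\|S\Xi\bar x\|_\infty+\|\Pi D_\lambda S\|_*\|\Xi\|+2\|D_\lambda E\|_*\le-(\theta-\tau\gamma-C'\delta)\,\nu.$$
Finally,
$$\theta-\tau\gamma=\frac{\tau(1-\tau)}{\theta+\tau\gamma}\ge\frac\varepsilon8.$$
The derivative is therefore negative, and $hx^{\mathsf T}$ is not a minimizer. ∎

*Proof of Theorem 1.* We apply the two lemmas to the flat vector $h_0=\mathbf 1/\sqrt N$ in place of $h$. Use $K_0=\lceil(1+\varepsilon/2)L/N\rceil$ masks, with $S=-h_0h_0^{\mathsf T}$, $X_0=h_0z^{\mathsf T}$ and $\rho^2=2/\varepsilon$. Since $h_0^{\mathsf T}(I+S)=0$, the map $W(z)=(I+S)\Xi-S\Xi_J$ satisfies the hypotheses of Lemma 3, exactly as above. With probability at least $1-L^{-\beta}$, no nonzero matrix $\mathbf 1v^{\mathsf T}+ux^{\mathsf T}$ then lies in $\operatorname{null}(\mathcal A)$.

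Consider the linear system $\Omega D_z\Phi=D_gM$ in the unknowns $(z,g)$. It says that $\mathcal A(\mathbf 1z^{\mathsf T}-(g\odot h)x^{\mathsf T})=0$. Its solutions are therefore the multiples of $(x,1/h)$, where the inverse is entrywise. In particular, $(0,e_n)$ is not a solution, so no row of $M$ vanishes. Any rank-one solution $\tilde h\tilde x^{\mathsf T}$ thus has $\tilde h$ free of zeros, and $(\tilde x,1/\tilde h)$ solves the system. Hence $\tilde h\tilde x^{\mathsf T}=hx^{\mathsf T}$. ∎

#### B.2.1. The averaged golfing scheme

*Proof of Lemma 2.* Write $\xi\prec y$ if $\mathbb E_p\xi\le p^{CJ}y$ for all $p\ge\log L$. Write $O_\prec(y)$ for a term whose spectral norm is $\prec y$. The relation is preserved by convex combinations and by sums of at most $(J+1)^J$ terms. By Hölder's inequality, a bounded number of such relations may be multiplied. Note that $K^{-1/2}\le2\zeta$.

We use Lemma 4 of Section B.3, and its notation $[F]=\|F\|+\sqrt L\max_{n,l}|F_{nl}|$.

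*Step 1: chains.* A *chain* is a matrix $F=\mathcal G_dS\mathcal G_{d-1}\cdots S\mathcal G_1X_0$ with $d\le J$, in which the operators $\mathcal G_i$ use disjoint, deterministic sets of masks. Each $\mathcal G_i$ is either

- a *single step* $K^{-1/2}\mathcal R_k$, or
- a *block step* $\operatorname{Av}_{k\in I}\mathcal R_k$, with $|I|=\lfloor K/(2J)\rfloor$.

In both cases the coefficient vector has squared norm at most $4J/K$.

Write $F=\mathcal G_dX$. We have $\|SF'\|_{\infty,2}\le\sqrt\kappa\|F'\|$ for every $F'$. Applied conditionally on the earlier steps, Lemma 4(i) thus loses a factor of at most $Cp^2$ per step. With Lemma 4(ii), this gives for fixed $z$
$$\|X\|_{\infty,2}\prec\sqrt\kappa,\qquad[F]\prec1,\qquad\|Fz\|_\infty\prec\|z\|_2/\sqrt L.\tag{13}$$
In particular $K^{-1/2}\|X\|\prec\sqrt{N\kappa/K}=\zeta$. If the last step is single, (11) and (18) therefore give
$$F=K^{-1/2}D_{a_k(X)}\Omega_k+O_\prec(\zeta),\qquad\|a_k(X)\|_\infty\prec\sqrt\kappa.\tag{14}$$

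To decouple, choose $q\le2J$ disjoint blocks of size $\lfloor K/(2J)\rfloor$ uniformly at random, and then one index from each block. The result is a uniform $q$-tuple of distinct indices. Hence an average over distinct tuples is a convex combination of averages over products of disjoint blocks. In particular, $\Xi_d$ is a convex combination of chains, and
$$\|\Xi_d\bar x\|_\infty\prec L^{-1/2}=\zeta/\sqrt N.\tag{15}$$

*Step 2: the Gram matrices.* Define
$$\mathcal D(G)=\kappa^{-1}\operatorname{diag}(SGS^{\mathsf T}),\qquad\Sigma_1=\kappa^{-1}\operatorname{diag}(X_0X_0^*),\qquad\Sigma_{d+1}=\mathcal D(\Sigma_d).$$
The map $\mathcal D$ is linear and order preserving, and $\|\mathcal D(G)\|\le(1-\varepsilon/4)\|G\|$. We claim that
$$\Xi_d\Xi_{d'}^*=\mathbf 1_{\{d=d'\}}\Sigma_d+O_\prec(\zeta).\tag{16}$$

The coincidences between the index tuples of the two factors form a partial matching $\pi$ between $\{1,\dots,d\}$ and $\{1,\dots,d'\}$. There are at most $(J+1)^J$ matchings. With $(K)_j$ denoting a falling factorial, the fraction of pairs of tuples with matching $\pi$ is
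$$\frac{(K)_{d+d'-|\pi|}}{(K)_d(K)_{d'}}=K^{-|\pi|}\big(1+O(J^2/K)\big).$$

Decouple the $d+d'-|\pi|$ distinct indices as in Step 1. Up to the factor $1+O(J^2/K)$, the contribution of $\pi$ is a convex combination of terms $\operatorname{Av}FF'^*$. Here $F$ and $F'$ are chains with single steps at the matched positions and block steps elsewhere. The average is over the shared indices, each ranging over its own block. It suffices to show that such a term is $\Sigma_d+O_\prec(\zeta)$ when $d=d'$ and $\pi$ is the identity, and $O_\prec(\zeta)$ otherwise.

Let $X,X'$ be the inputs to the last steps of $F,F'$. There are three cases.

(A) *One of the last steps is a block step*, say that of $F$. Its masks are independent of $X$ and $F'$. Lemma 4(iii) and (13) give $\|FF'^*\|\prec K^{-1/2}\sqrt\kappa\sqrt N=\zeta$.

(B) *Both last steps are single, with indices $k\ne j$.* By (18), $\|\Omega_k\Omega_j^*\|\prec\sqrt{NL}$. Then (14) gives $\|FF'^*\|\prec K^{-1}\kappa\sqrt{NL}+\zeta=2\zeta$.

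(C) *The last steps are matched to each other*, with common index $k\in I$. By (14) and $\Omega_k\Omega_k^*=LI$,
$$FF'^*=\kappa^{-1}D_{a_k(X)}D_{a_k(X')}^*+O_\prec(\zeta).$$
The matrices $X,X'$ do not involve the block $I$. Conditionally on them, the leading terms are independent over $k\in I$ and have mean $\kappa^{-1}\operatorname{diag}(XX'^*)$. By (7),
$$\operatorname*{Av}_{k\in I}FF'^*=\kappa^{-1}\operatorname{diag}(XX'^*)+O_\prec(\zeta).$$
Let $F_-,F'_-$ denote the chains with their last steps removed. The leading term on the right is as follows.

- If $d=d'=1$, it is $\Sigma_1$.
- If $d>d'=1$, it is $\kappa^{-1}\operatorname{diag}(SF_-X_0^*)$. Its $n$-th entry has modulus at most $\kappa^{-1/2}\sqrt N\,\|F_-(X_0)_{n\cdot}^*\|_\infty$, which is $\prec\zeta$ by (13). The case $d'>d=1$ is symmetric.
- If $d,d'>1$, it is $\mathcal D(F_-F_-'^*)$.

In the last situation we repeat the argument for $F_-,F'_-$. The map $\mathcal D$ is a contraction and commutes with the remaining averages, so the at most $J$ errors add. The process ends with $\mathcal D^{d-1}(\Sigma_1)=\Sigma_d$ for the identity matching, and with $O_\prec(\zeta)$ for every other matching. This proves (16).

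*Step 3: the measurements.* Fix $k$, and fix $n$ with $S_{nn}=-\kappa$. Put $\ell(X)=a_k(X)_n=X_{n\cdot}z$, where $z=\Omega_k^*e_n$ has unimodular entries.

Let $\Xi_d^\circ$ and $\Xi_{d,i}$ be the averages defining $\Xi_d$, restricted to tuples that avoid $k$ and to tuples with $k_i=k$, respectively. Then
$$\Xi_d=\Big(1-\frac dK\Big)\Xi_d^\circ+\frac1K\sum_{i=1}^d\Xi_{d,i}.$$
Both $\Xi_d^\circ$ and $K^{-1/2}\Xi_{d,i}$ are convex combinations of chains. Hence $\Xi_d=\Xi_d^\circ+O_\prec(\zeta)$.

Put $X_0^\circ=X_0$, $X_d^\circ=S\Xi_d^\circ$ and $w_d=\ell(X_d^\circ)$. These matrices are independent of $\phi_k$, so $w_d\prec\sqrt\kappa$.

For $i<d$, the chains forming $K^{-1/2}\Xi_{d,i}$ end in a block step independent of $z$. Lemma 4(iv), with $t=S_{n\cdot}^{\mathsf T}$ and $\mathcal Lv=z^{\mathsf T}v$, gives $K^{-1}\ell(S\Xi_{d,i})\prec\sqrt{\kappa/K}$.

For $i=d$, we have $\Xi_{d,d}=\mathcal R_kX_{d-1}^\circ$. Every $X$ satisfies the exact identity
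$$\ell(SD_{a_k(X)}\Omega_k)=LS_{nn}\,\ell(X)=-K\ell(X).$$
Therefore
$$K^{-1}\ell(S\Xi_{d,d})=-w_{d-1}-K^{-1}\ell(SX_{d-1}^\circ)=-w_{d-1}+O_\prec(\zeta\sqrt\kappa),$$
where we used $\|SX_{d-1}^\circ\|_{\infty,2}\prec\kappa\sqrt N$.

Altogether, $\ell(X_d)=w_d-w_{d-1}+O_\prec(\zeta\sqrt\kappa)$. The sum over $d$ telescopes:
$$\ell(X_0+S\Xi)=w_J+O_\prec(\zeta\sqrt\kappa),\qquad\mathbb E_pw_J\le C\sqrt{p\kappa}\ \mathbb E_p\|\Xi_J^\circ\|.\tag{17}$$

*Step 4: conclusion.* The last hypothesis of the lemma reads $\Sigma_1+\mathcal D(\rho^2I)\preceq\rho^2I$. By induction, $\sum_{d\le J}\Sigma_d\preceq\rho^2I$. Also $\|\Sigma_J\|\le\delta^4$ by (10). At $p=p_0$, (10) and (16) give
$$\mathbb E_p\Big\|\Xi\Xi^*-\sum_{d\le J}\Sigma_d\Big\|\le\delta^4,\qquad\mathbb E_p\|\Xi_J\|\le2\delta^2.$$
Then (17) gives $\mathbb E_p\,\ell(X_0+S\Xi)\le C\sqrt{p_0}\,\delta^2\sqrt\kappa$. Markov's inequality, applied to these bounds and to (15), proves (a)–(c). There are at most $2L^2$ events, each failing with probability at most $L^{-\beta-5}$. ∎

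#### B.2.2. Repairing an approximate certificate

The spare masks may be too few to determine an image, so ordinary golfing cannot finish the construction. We use them to randomize the residual, which $W$ can then remove.

*Proof of Lemma 3.* Put $\kappa_0=K_0/L$, so that $1/N\le\|h\|_\infty^2\le\kappa_0\le1$. Every $R\in T$ equals $hh^{\mathsf T}R(I-\bar xx^{\mathsf T})+R\bar xx^{\mathsf T}$. Hence
$$\|R\|_{\infty,2}\le\sqrt{\kappa_0}\|R\|_T,\qquad\|R\|_F\le\sqrt L\|R\|_T,\qquad\|R\|_T\le2\sqrt L\|R\|_F.$$

Split the spare masks into $B=\lceil5\log_2L\rceil$ batches $I_j$, each of size at least $\varepsilon K_0/(16B)$. Starting from $R_0=R$, define
$$\Delta_j=\operatorname*{Av}_{k\in I_j}\mathcal R_kR_{j-1},\qquad z_j=\Delta_j^{\mathsf T}h,\qquad E_j=\Pi\Delta_j-W(z_j),\qquad R_j=-\mathcal P_TE_j.$$
Then
$$R_{j-1}+E_j=(R_{j-1}+\Delta_j)-\big(hz_j^{\mathsf T}+W(z_j)\big)\in\operatorname{range}(\mathcal A^*).$$
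The maps $\mathcal CR=\sum_{j\le B}(R_{j-1}+E_j)$ and $\mathcal ER=R_B$ are linear, and $\mathcal P_T\mathcal C=I-\mathcal E$ on $T$.

Condition on the earlier batches and apply Lemma 4 with $p=p_0$. Its parameter satisfies $\sigma\sqrt L\le C'\|R_{j-1}\|_T\log^2L$. We use three parts of the lemma.

- Part (i) bounds $\|\Delta_j\|$.
- Part (ii) bounds $\|\Pi\Delta_j\|_T\le2\sqrt N\|\Delta_j\bar x\|_\infty$.
- Part (iv), applied to the maps $W(z)$, $W(z)^{\mathsf T}h$ and $D_{W(z)\bar x}$, bounds $\|W(z_j)\|$ and $\|W(z_j)\|_T$.

Except with probability $5L^{-\beta-5}$, we obtain
$$\|E_j\|\le C'\|R_{j-1}\|_T\log^3L,\qquad\|R_j\|_T\le C'(\zeta+\delta\log L)\|R_{j-1}\|_T\log^2L\le\tfrac12\|R_{j-1}\|_T.$$
If these bounds hold for all $j$, then
$$\|\mathcal P_{T^\perp}\mathcal CR\|\le C'\|R\|_T\log^3L,\qquad\|\mathcal ER\|_T\le L^{-5}\|R\|_T.$$

Since $\dim T\le2L$, a union bound gives these inequalities, with the stated probability, for the given $R$ and for every member of a fixed orthonormal basis of $T$. Expanding in that basis shows that every $R'\in T$ satisfies
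$$\|\mathcal ER'\|_F\le\tfrac12\|R'\|_F,\qquad\|\mathcal P_{T^\perp}\mathcal CR'\|\le L^2\|R'\|_F.$$

Thus $I-\mathcal E$ is invertible, so $\mathcal P_T$ maps $\operatorname{range}(\mathcal A^*)$ onto $T$. Equivalently, $\operatorname{null}(\mathcal A)\cap T=\{0\}$. Finally, take
$$Y=\mathcal C(I-\mathcal E)^{-1}R=\mathcal CR+\mathcal C(I-\mathcal E)^{-1}\mathcal ER.$$
Then $\mathcal P_TY=R$ and $\|\mathcal P_{T^\perp}Y\|\le(C'\log^3L+2L^{-5/2})\|R\|_T$. ∎

### B.3. Supplementary lemma

Recall that $[F]=\|F\|+\sqrt L\max_{n,l}|F_{nl}|$.

**Lemma 4 (one step).** *Let $p\ge\log L$, let $X,F\in\mathbb C^{N\times L}$ be fixed, and put $r=\|X\|_{\infty,2}$. Then*
$$\mathbb E_p\|a_k(X)\|_\infty\le C\sqrt p\,r,\qquad\mathbb E_p\|\Omega_kF^*\|\le C\sqrt{pN}\,[F].\tag{18}$$
*Moreover, let $\mathcal G=\sum_k\alpha_k\mathcal R_k$ with fixed coefficients, and put $\sigma=Cp^{3/2}\|\alpha\|_2\,r$. Fix $z\in\mathbb C^L$, $t\in\mathbb C^N$, and a linear map $\mathcal L$ from $\mathbb C^L$ to matrices with at most $L$ rows and columns. Then*

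- *(i) $\mathbb E_p[\mathcal GX]\le\sigma\sqrt L$;*
- *(ii) $\mathbb E_p\|(\mathcal GX)z\|_\infty\le\sigma\|z\|_2$;*
- *(iii) $\mathbb E_p\|(\mathcal GX)F^*\|\le\sigma\sqrt N\,[F]$;*
- *(iv) $\mathbb E_p\|\mathcal L((\mathcal GX)^{\mathsf T}t)\|\le\sigma\sqrt L\,\|t\|_2\max_l\|\mathcal Le_l\|$.*

*Proof.* The first bound in (18) is the scalar Khintchine inequality followed by a maximum over rows. For the second, let $\omega_l$ and $f_l$ be the columns of $\overline\Omega$ and $F$, so that $\Omega_kF^*=\sum_l\phi_{kl}\omega_lf_l^*$. The two variances in (6) are at most $L\max_l\|f_l\|_2^2$ and $N\|F\|^2$. Both are at most $N[F]^2$.

By (7), it suffices to prove (i)–(iv) for a single $\mathcal R_k$, with $\sigma=Cpr$.

Part (ii) follows from (11) and (8), and with $z=e_l$ it gives the entrywise part of (i). The spectral part of (i) follows from $\|D_{a_k(X)}\Omega_k\|=\sqrt L\|a_k(X)\|_\infty$, since centering costs at most a factor of two. Likewise, (iii) follows from
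$$\|D_{a_k(X)}\Omega_kF^*\|\le\|a_k(X)\|_\infty\|\Omega_kF^*\|,$$
the Cauchy–Schwarz inequality and (18).

For (iv), equation (11) gives
$$\mathcal L\big((\mathcal R_kX)^{\mathsf T}t\big)=\sum_{l\ne m}\phi_{kl}\phi_{km}\,g_{lm}\,\mathcal Le_l,\qquad g_{lm}=\sum_nt_n\overline\Omega_{nl}\Omega_{nm}X_{nm}.$$
Since $\Omega\Omega^*=LI$,
$$\sum_{l,m}|g_{lm}|^2=L\sum_{n,m}|t_n|^2|X_{nm}|^2\le L\|t\|_2^2r^2.$$
Now apply (8). ∎

## References

1. E. Abbasi, F. Salehi, and B. Hassibi, *Universality in learning from linear measurements*, arXiv:1906.08396.
2. A. Ahmed, B. Recht, and J. Romberg, *Blind deconvolution using convex programming*, IEEE Trans. Inform. Theory, 60 (2014).
3. D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference, 3 (2014).
4. S. Bahmani and J. Romberg, *Lifting for blind deconvolution in random mask imaging: identifiability and convex relaxation*, arXiv:1501.00046.
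5. S. Bahmani and J. Romberg, *Compressive deconvolution in random mask imaging*, arXiv:1412.7890.
6. M. Bayati, M. Lelarge, and A. Montanari, *Universality in polytope phase transitions and message passing algorithms*, Ann. Appl. Probab., 25 (2015).
7. E. J. Candès and B. Recht, *Exact matrix completion via convex optimization*, Found. Comput. Math., 9 (2009).
8. Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, *A projection criterion for Gaussian phase transitions in basis pursuit*, arXiv:2612.44452.
9. D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory, 57 (2011).
10. G. Huang and S. Li, *PhaseLift for coded diffraction patterns: optimal sampling rate*, arXiv:2608.02450.
11. S. Li and Y. Xia, *Stable recovery guarantees for blind deconvolution under random mask assumption*, arXiv:2503.03765.
12. Y. Li, K. Lee, and Y. Bresler, *Optimal sample complexity for blind gain and phase calibration*, arXiv:1512.07293.
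13. S. Ling and T. Strohmer, *Self-calibration and bilinear inverse problems via linear least squares*, SIAM J. Imaging Sci., 11 (2018).
14. L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, *Matrix concentration inequalities via the method of exchangeable pairs*, Ann. Probab., 42 (2014).
15. S. Oymak and J. A. Tropp, *Universality laws for randomized dimension reduction, with applications*, Inf. Inference, 7 (2018).
16. D. M. Ritzwoller and V. Syrgkanis, *Order-explicit linearization of high-dimensional U-statistics*, arXiv:2405.07860.
17. M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math., 62 (2009).
18. G. Tang and B. Recht, *Convex blind deconvolution with random masks*, in Computational Optical Sensing and Imaging, 2014.
19. G. A. Watson, *Characterization of the subdifferential of some matrix norms*, Linear Algebra Appl., 170 (1992).
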